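# Sharp Guarantees for Partial Control in Cyclic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cyclic Markov decision process (MDP), one may optimize some of the $K$ stages and leave the others to a fixed protocol. We ask what share of the improvement available under full control can be secured with $m=pK$ stages. The answer is governed by the coefficient $C$ with which the protocol covers the state distributions of other policies. For integer $2\le C\le K$, the worst-case share over all horizons and discounts is exactly $b=\binom mC/\binom KC$, which tends to $p^C$ as $K$ grows. Coverage therefore bounds the degree of complementarity among stages. Either of two features removes the exponential dependence on $C$. A cycle discount $\gamma$ makes the share $b+(1-\gamma)p/C$. A protocol that gives every action probability at least $\kappa$ makes it $b+\kappa p/C^2$, uniformly in the discount. For $p\le1/2$, both expressions are tight up to logarithmic factors. For randomized protocols we give an offline selection rule that needs a single policy evaluation. For deterministic protocols, the best set of stages is hard to approximate already at $C=2$.

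## 1 Introduction and Related Work

A patient with Type 1 Diabetes passes through morning, day, evening and night, and a clinician may be willing to revise treatment in only one or two of these periods. A traffic authority may likewise retime its signals for the rush hours alone. Lee, Sarteau and Kosorok (2026) model such problems as cyclic MDPs with an *update set*: stages in the set are optimized, and the others follow a prescribed protocol. They take the set as given and compare a learned policy with the best policy having the same update set.

This leaves open how good that benchmark is. **If only $m$ of the $K$ stages may be changed, how much of the value of full control remains?** One might hope for a share of $m/K$. However, an evening intervention may use up something that only a morning intervention restores. The same stages are unavailable on every pass through the cycle, so the shortage persists. We determine how severe this effect can be.

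*Sparse Policy Changes.* Jacq et al. (2022) penalize departures from a default policy, and Liu et al. (2023) limit their number along a trajectory. In both, the agent chooses online where to intervene, whereas an update set is fixed in advance. Oren et al. (2026) study optimal improvement on a prescribed set of states. Peng (2026) certifies the rounding of a continuous policy update to a sparse one. To our knowledge, the worst-case share retained by a small update set has not been determined.

*Coverage and Conservative Improvement.* Coverage coefficients ordinarily measure the statistical price of distribution shift (Munos, 2003; Chen and Jiang, 2019). The closest existing tools for our question are conservative improvement bounds (Kakade and Langford, 2002; Achiam et al., 2017), whose remainders grow with the horizon. Dai and Gluzman (2021) replace the horizon by an ergodicity coefficient. Zhang et al. (2022) prove a horizon-free perturbation bound that depends on the number of states. Our Theorems 1 and 3 depend on none of these quantities.

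*Sources of the Techniques.* We use the performance difference identity (Kakade and Langford, 2002) and the deletion argument familiar from dense subgraph problems (Asahiro et al., 2000). Lemma 3 extends to stochastic dynamics a phenomenon known for regular branching programs (Braverman et al., 2014; Lee, Pyne and Vadhan, 2022), with coverage in place of width. Its proof adapts the median feedback scheme of Horstein (1963); see also Shayevitz and Feder (2011).

The paper makes three contributions.

- *An Exact Horizon-Free Guarantee*: We find the worst-case share for every integer $C\ge2$ (Theorem 1). A guarantee linear in $m/K$ holds precisely when $C<2$ (Proposition 1).
- *The Effects of Discounting and Randomization*: We give upper and lower bounds, matching up to logarithms, for a fixed discount (Theorem 2) and for randomized protocols (Theorem 3).
- *Selection of the Update Set*: We give a finite-sample guarantee for a simple offline rule (Theorem 4) and a hardness result without randomization (Proposition 2).

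## 2 Problem Setup: The Gain of an Update Set

Table 1 collects the notation introduced in this section.

| Symbol | Description |
|---|---|
| $K,\ m,\ p=m/K$ | Number of stages, budget $1\le m<K$, and their ratio |
| $\gamma$ | Discount over one cycle |
| $\pi^\circ,\ \kappa$ | Protocol and a lower bound on its action probabilities |
| $C$ | Coverage coefficient |
| $g(\mathcal U)$ | Gain from optimizing the stages in $\mathcal U$ |
| $\rho$ | Worst-case share of the full gain |

*Table 1: Main notation.*

### 2.1 The Cyclic MDP

We use the model of Lee, Sarteau and Kosorok (2026). Stage $k\in[K]=\{1,\dots,K\}$ has a Borel state space, a finite action set, a transition kernel and a bounded reward. It ends at a terminal state-action pair after at most $H_k$ steps. The state is then mapped to the next stage, and a discount $\gamma_k\in[0,1]$ is applied. Stage 1 follows stage $K$, and $\gamma=\prod_k\gamma_k<1$. We allow rewards of either sign.

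The process starts in stage 1 with law $\eta$. The $n$-th visited stage lasts $\tau_n$ steps, with states $s_{n,t}$ and actions $a_{n,t}$. Its weight $\Gamma_n$ is the product of the preceding discounts. Policies may be randomized and history dependent. Define
$$
d^\pi(f)=\mathbb E_\pi\sum_{n\ge1}\Gamma_n\sum_{t\le\tau_n}f(s_{n,t},a_{n,t}),\qquad v(\pi)=d^\pi(r),
$$
where $r$ is the mean reward. We regard the state spaces as disjoint and write $\mathbf 1_B$ for the indicator that the current stage lies in $B$.

### 2.2 Gains and Scores

Fix a stationary protocol $\pi^\circ$, with value functions $Q^\circ,V^\circ$, advantage $A^\circ=Q^\circ-V^\circ$ and occupancy $d^\circ$. The *gain* of $\mathcal U\subseteq[K]$ is
$$
g(\mathcal U)=\sup\{v(\pi):\pi\text{ follows }\pi^\circ\text{ outside }\mathcal U\}-v(\pi^\circ).
$$
It is nonnegative and nondecreasing in $\mathcal U$.

Consider the Bellman operator that maximizes over actions in $\mathcal U$ and averages under $\pi^\circ$ elsewhere. Its $(\sum_kH_k)$-th power is a $\gamma$-contraction, so it has a unique bounded fixed point (Lee, Sarteau and Kosorok, 2026, Contraction Property). This fact does not involve the sign of the rewards. We write $V_{\mathcal U}$ for the resulting state value and $\pi_{\mathcal U}$ for the policy that is greedy in $\mathcal U$ and follows $\pi^\circ$ elsewhere.

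We also define *scores*, which depend only on the evaluation of the protocol:
$$
\Delta(s)=\max_aA^\circ(s,a)\ge0,\qquad w_k=d^\circ(\Delta\mathbf 1_{\{k\}}),\qquad w(\mathcal U)=\sum_{k\in\mathcal U}w_k .
$$

### 2.3 Coverage and the Worst-Case Share

Let $\mu^\pi_{n,t}(E)=\mathbb P_\pi(\tau_n\ge t,\ s_{n,t}\in E)$, and write $\mu^\circ_{n,t}$ when $\pi=\pi^\circ$.

**Assumption 1 (Coverage by the Protocol).** For some $C\ge1$, we have $\mu^\pi_{n,t}\le C\mu^\circ_{n,t}$ for all $\pi,n,t$.

**Assumption 2 (Steady State).** Under $\pi^\circ$, the second cycle starts with law $\eta$.

Assumption 1 gives $d^\pi(f)\le Cd^\circ(f)$ for every nonnegative function $f$ of the state.

**Remark 1 (Relation to Offline Coverage).** Suppose the state records the step within its stage, and the logged states follow the steady state of $\pi^\circ$. The coverage condition of Lee, Sarteau and Kosorok, applied to the law at each step, then implies Assumption 1 with the same constant.

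Coverage by an unrelated distribution would not suffice. A two-state chain that pays only when all $K$ stages depart from a deterministic protocol is covered by the uniform law, yet every proper update set gains nothing.

For fixed $K$ and $m$, define
$$
\rho(C,\gamma,\kappa)=\inf\ \max_{|\mathcal U|=m}\frac{g(\mathcal U)}{g([K])},\qquad \rho_*(C,\kappa)=\inf_{\gamma<1}\rho(C,\gamma,\kappa).
$$
The first infimum runs over instances satisfying Assumptions 1 and 2, with cycle discount $\gamma$, with $\pi^\circ(a\mid s)\ge\kappa$ everywhere, and with $g([K])>0$. State spaces and stage horizons are unrestricted. Taking $\kappa=0$ allows every protocol.

## 3 Proposed Method: Conservative Stage Selection

*Data Description.* For each stage $k$ we observe $N_k$ independent visits, logged under $\pi^\circ$ in steady state. We also have an estimate $\widehat Q$ of $Q^\circ$ from separate data. For instance, it may come from the CycleFQI algorithm of Lee, Sarteau and Kosorok with an empty update set.

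> **Algorithm 1: Conservative Stage Selection**
>
> **Input:** the logged visits, $\widehat Q$, $m$, $C$ and $\kappa>0$.
>
> 1. Let $\hat a(s)$ maximize $\widehat Q(s,\cdot)$, and put $\widehat\Delta(s)=\widehat Q(s,\hat a(s))-\sum_a\pi^\circ(a\mid s)\widehat Q(s,a)$.
> 2. Compute $\hat w_k=\frac{\Gamma_k}{(1-\gamma)N_k}\sum\widehat\Delta(s)$, summing over all states in the logged visits to stage $k$.
> 3. Let $\widehat{\mathcal U}$ consist of the $m$ stages with the largest $\hat w_k$.
>
> **Output:** the policy $\hat\pi$ that, at stages in $\widehat{\mathcal U}$, plays $\hat a(s)$ with probability $\alpha=\kappa/(6C)$, and otherwise follows $\pi^\circ$.

The mixture is that of conservative policy iteration. Its step size does not shrink with the horizon.

## 4 Worst-Case Analysis of Update Sets

We first allow arbitrary protocols and discounts, then fix the discount, and finally require randomization. All proofs are in the appendices.

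### 4.1 The Exact Horizon-Free Share

Put
$$
b(C)=\prod_{j=m+1}^K\Big(1-\frac Cj\Big)_+ .
$$
For an integer $C\le K$, this equals $\binom mC/\binom KC\le p^C$. It is the probability that a uniformly random set of $C$ stages lies inside a given update set.

**Theorem 1 (Horizon-Free Share).** Under Assumption 1, a uniformly random update set of size $m$ satisfies
$$
\mathbb E\,g(\mathcal U)\ge b(C)\,g([K]).
$$
For every integer $C\ge2$, even the best update set cannot guarantee more:
$$
\rho_*(C,0)=b(C).
$$

The worst case is thus one in which $C$ stages are useful only together. However large the state space or long the horizon, coverage excludes anything worse. For a four-stage day with $C=2$, two stages guarantee exactly one sixth of the full gain. With $C=3$, they guarantee no positive share uniformly in $\gamma$.

**Proposition 1 (The Threshold $C=2$).** For $1\le C\le2$,
$$
\max\{(2-C)p,\ b(C)\}\ \le\ \rho_*(C,0)\ \le\ (2-C)p+(C-1)\,b(2).
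$$

The two sides agree when $m=1$ and are always within a factor of two. The guarantee is linear in $p$ for $C<2$ and falls to at most $p^2$ at $C=2$.

### 4.2 The Effect of Discounting

For $0<x<1$, let
$$
\ell(x)=1+\left\lceil\frac{\log(1/x)}{\log(1/p)}\right\rceil .
$$
This is at most $2+\log_2(1/x)$ when $p\le1/2$, and it equals 2 when $p\le x$.

**Theorem 2 (Share at a Fixed Discount).** Let $C\ge2$ be an integer and $x=(1-\gamma)/C$. Then
$$
\max\{b(C),\ xp/2\}\ \le\ \rho(C,\gamma,0)\ \le\ b(C)+2\ell(x)\,xp .
$$
A block of consecutive stages always achieves the share $xp/2$.

The exponential loss in Theorem 1 is therefore caused by repetition. It requires many passes through the same cycle, and long stages alone cannot produce it.

### 4.3 The Effect of Randomization

The experiments of Lee, Sarteau and Kosorok leave the non-updated stages to random policies. For such protocols, the gain is additive up to a factor that does not involve the horizon.

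**Theorem 3 (Share under a Randomized Protocol).** Suppose Assumption 1 holds and $\pi^\circ(a\mid s)\ge\kappa>0$ everywhere. Then every update set satisfies
$$
\frac{\kappa}{12C}\,w(\mathcal U)\ \le\ g(\mathcal U)\ \le\ C\,w(\mathcal U).\tag{1}
$$
Moreover, for integer $C\ge2$, $\kappa\le1/2$ and $x=\kappa/C^2$,
$$
\max\{b(C),\ xp/12\}\ \le\ \rho_*(C,\kappa)\ \le\ b(C)+19\,\ell(x)^3\,xp .
$$

Both factors of $C$ are necessary. Full control can visit favorable states $C$ times as often as the protocol does. Partial control can exhaust those same states after a policy change of order $1/C$.

## 5 Finite-Sample Analysis of Stage Selection

Write $g_m^*=\max_{|\mathcal U|=m}g(\mathcal U)$.

**Theorem 4 (Guarantee for Algorithm 1).** Suppose Assumptions 1 and 2 hold, $\pi^\circ(a\mid s)\ge\kappa>0$, and $\widehat Q$ takes values in an interval of length $Y$. Put
$$
\varepsilon_Q=d^\circ\big(\max_a|\widehat Q(\cdot,a)-Q^\circ(\cdot,a)|\big),\qquad 
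\xi=\frac{Y}{2(1-\gamma)}\sum_{k=1}^K\frac{H_k}{\sqrt{N_k}} .
$$
Conditionally on $\widehat Q$,
$$
\mathbb E\,v(\hat\pi)-v(\pi^\circ)\ \ge\ \frac{\kappa}{12C}\left(\frac{\max\{g_m^*,\ p\,g([K])\}}{C}-8\varepsilon_Q-\xi\right).
$$

With exact scores, one policy evaluation therefore approximates the best of all $\binom Km$ constrained problems within a factor $12C^2/\kappa$. Without randomization, no efficient rule is likely to have a guarantee depending on $C$ alone.

**Proposition 2 (Hardness for Deterministic Protocols).** Assume the Exponential Time Hypothesis. For no constant $c>0$ can a polynomial-time algorithm always find a set of size $m$ with gain at least $c\,g_m^*$. This holds for explicitly given finite instances satisfying Assumptions 1 and 2, with $C=2$, two actions and $H_k=1$.

## 6 Discussion and Conclusion

Uniform coverage is a strong assumption, and our bounds describe the worst case within it. We have not studied typical behavior empirically. Three gaps remain:

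- For noninteger $C>2$, we know only that $b(C)\le\rho_*(C,0)\le b(\lfloor C\rfloor)$.
- We do not know whether the logarithms in Theorems 2 and 3 are needed.
- When $\kappa>0$ and $\gamma$ are both fixed, all our lower bounds apply, but we do not claim that their maximum is tight.

The results show that the coefficient governing offline learning also governs how much control is needed. In a long-running cycle, a fraction $p$ of the stages may be worth only about $p^C$ of the whole. Randomization in the protocol makes this loss polynomial in $C$ and makes a good update set easy to find.

## Appendix A. The Ring Construction

Fix integers $2\le R\le\min\{C,K\}$ and $L\ge1$, and put $D=RL$. The ring has sites $0,\dots,D-1$ and links $1,\dots,D$. Link $l$ runs forward from site $l-1$ to site $l\bmod D$.

The state consists of a site $z$, the step number within the stage, and a set $J=\{j_1<\dots<j_R\}\subseteq[K]$. The set $J$ is drawn initially, independently of $z$, and never changes.

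Every stage has $L$ steps. At step $t$ of stage $j_h$, link $(h-1)L+t$ is open. No link is open in stages outside $J$. The action *stay* does nothing. The action *cross* moves $z$ across the open link if $z$ is one of its endpoints, and otherwise does nothing.

Crossing link $D$ pays $+1$ in the forward direction and $-1$ in the backward direction. All other rewards are zero. Adding 1 to every reward makes them nonnegative without changing any gain. We take $\gamma_K=\gamma$ and all other discounts equal to 1.

There are two versions.

- **Version I.** Here $L=1$ and the protocol always stays. Each nonzero site has initial probability $1/C$, and site 0 has the remainder.
- **Version II.** Here $L=\lfloor C/R\rfloor$ and the protocol plays *cross* with probability $\kappa\le1/2$. The initial site is uniform.

## Appendix B. Technical Lemmas

For a bounded state function $V$, let $A^V(s,a)$ be $r(s,a)-V(s)$ plus the expected value of $V$ at the next state. That expectation is multiplied by $\gamma_k$ when $(s,a)$ ends stage $k$. In particular, $A^{V^\circ}=A^\circ$.

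**Lemma 1 (Performance Difference).** Every policy satisfies $v(\pi)=\eta(V)+d^\pi(A^V)$. Moreover, $\pi_{\mathcal U}$ attains $g(\mathcal U)$, and $v(\pi_{\mathcal U})=\eta(V_{\mathcal U})$.

**Lemma 2 (Cost of Removing Stages).** Under Assumption 1, every partition of $\mathcal U$ into sets $B_1,\dots,B_q$ satisfies
$$
\sum_{i=1}^q\big[g(\mathcal U)-g(\mathcal U\setminus B_i)\big]\le C\,g(\mathcal U).
$$

For the next two lemmas, pad every visit to stage $k$ to exactly $H_k$ slots. After termination, the process occupies an *idle* state that stores the next stage's entry state and has one dummy action. Number all slots $i=1,2,\dots$. This gives a controlled Markov chain $X_i$ with kernels $P_i$. The law of $X_i$ restricted to *active* (non-idle) states is the corresponding $\mu^\pi_{n,t}$, which we write as $\mu_i^\pi$.

**Lemma 3 (Total Sensitivity).** Suppose Assumption 1 holds. Fix a slot $j$ and a bounded function $f$ vanishing on idle states. For $i\le j$, let $F_i(x)$ be the expectation of $f(X_j)$ under $\pi^\circ$ started from $X_i=x$. Let $h_i$ be measurable functions with
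$$
\sum_ah_i(a\mid x)=0,\qquad |h_i(a\mid x)|\le\pi^\circ(a\mid x).
$$
Put $\sigma_i(x)=\sum_ah_i(a\mid x)(P_iF_{i+1})(x,a)$. Then
$$
\sum_{i<j}\mu_i^\circ(|\sigma_i|)\le2(C-1)\,\mu_j^\circ(|f|).
$$

**Lemma 4 (Stability of State Laws).** Under Assumption 1, any Markov policy with $|\pi-\pi^\circ|\le\pi^\circ/(6C)$ pointwise satisfies $\frac12\mu_j^\circ\le\mu_j^\pi\le\frac32\mu_j^\circ$ for all $j$.

**Lemma 5 (Gains in the Ring).** Both versions of the ring satisfy Assumptions 1 and 2. Let $g_J$ be the gain conditional on $J$, so that $g=\mathbb E\,g_J$. If $J\subseteq\mathcal U$, then $g_J(\mathcal U)=1/(1-\gamma)$. Otherwise $g_J(\mathcal U)\le\theta\,|J\cap\mathcal U|$, where
$$
\theta=\frac1C\ \text{ in Version I},\qquad \theta=1+\frac{18\kappa R^2}{C^2(1-\gamma)}\ \text{ in Version II}.
$$
In particular, if $J$ is uniform among sets of size $R$, then every $\mathcal U$ of size $m$ satisfies
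$$
\frac{g(\mathcal U)}{g([K])}\le b(R)+(1-\gamma)\,\theta Rp.\tag{2}
$$

## Appendix C. Proofs of Propositions and Lemmas

### C.1 Proof of Proposition 1

**Step 1: Lower bound.** The bound $b(C)$ comes from Theorem 1. For the other bound, put $c_k=d^{\pi_{[K]}}(A^\circ\mathbf 1_{\{k\}})$. Lemma 1 gives $\sum_kc_k=g([K])$.

Fix $\mathcal U$, and let $g'$ be the gain function when the reward is replaced by $A^\circ\mathbf 1_{\mathcal U}$. Any policy following $\pi^\circ$ in $\mathcal U$ now has value zero, so $g'([K]\setminus\mathcal U)=0$. Lemma 1 gives $g'(\mathcal U)=g(\mathcal U)$. Evaluating $\pi_{[K]}$ gives $g'([K])\ge\sum_{k\in\mathcal U}c_k$.

Apply Lemma 2 to $g'$ and the partition of $[K]$ into $\mathcal U$ and its complement. This yields
$$
g(\mathcal U)\ge(2-C)\,g'([K])\ge(2-C)\sum_{k\in\mathcal U}c_k .
$$
Choosing the $m$ largest $c_k$ gives the share $(2-C)p$.

**Step 2: An example.** Use one-step stages, with the discount applied only after stage $K$. Draw a uniform pair $J=\{j_1<j_2\}$ and a uniform bit $z$, and keep both in the state. The protocol never acts.

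In stage $j_1$, acting at $z=0$ sets $z=1$ and pays 1. In stage $j_2$, acting at $z=1$ sets $z=0$ and pays 1. Acting has no other effect. After each of these two stages, $z$ is redrawn uniformly with probability $2-C$.

Given $J$, each value of $z$ has probability $1/2$ under the protocol and at most $C/2$ under any policy. Both assumptions therefore hold. If $J\subseteq\mathcal U$, the conditional gain does not depend on $J$ and equals $g([K])$. Always acting shows that it is at least $C/(1-\gamma)-1$.

**Step 3: Its share.** Suppose exactly one stage of $J$ is controlled. Let $x_c$ be the probability of entering it in its paying state in cycle $c\ge0$, and let $y_c\le x_c$ be the probability of payment. Then
$$
x_{c+1}=(C-1)^2(x_c-y_c)+\tfrac12C(2-C).
$$
Hence $y_c\le\frac12C(2-C)+x_c-x_{c+1}$, and
$$
\sum_c\gamma^cy_c\le1+\frac{C(2-C)}{2(1-\gamma)}.
$$
Both stages of $J$ are controlled with probability $b(2)$, and exactly one with probability $2(p-b(2))$. Letting $\gamma\to1$ bounds the share by $b(2)+(2-C)(p-b(2))$, as claimed. ∎

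### C.2 Proof of Proposition 2

Given a graph on $[K]$ with edge set $E\ne\emptyset$, let $e(\mathcal U)$ count the edges inside $\mathcal U$. Manurangsi (2017) proved the following under the Exponential Time Hypothesis. For some constant $c_0>0$, no polynomial-time algorithm approximates $\max_{|\mathcal U|=m}e(\mathcal U)$ within a factor $K^{1/(\log\log K)^{c_0}}$. We may assume $m\ge2$.

Use Version I with $C=R=2$, with $J$ uniform on $E$, and with $1-\gamma=1/(2|E|)$. This instance has polynomial size. By Lemma 5,
$$
2e(\mathcal U)\le g(\mathcal U)\le2e(\mathcal U)+1 .
$$
Suppose $g(\mathcal U)\ge c\,g_m^*$. If $\mathcal U$ contains no edge, replace it by a set of size $m$ that contains one. The resulting set has at least $\max\{e(\mathcal U),1\}\ge g(\mathcal U)/3$ edges. This is at least $2c/3$ times the optimum, contradicting the cited theorem. ∎

### C.3 Proof of Lemma 1

The terms involving $V$ in $d^\pi(A^V)$ telescope. The remainder vanishes because $V$ is bounded and $\Gamma_n\to0$. This proves the identity.

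For $V=V_{\mathcal U}$, the fixed-point equation says that $\max_aA^V(s,a)=0$ in $\mathcal U$, and that $A^V(s,\cdot)$ has mean zero under $\pi^\circ$ elsewhere. Every policy following $\pi^\circ$ outside $\mathcal U$ thus has value at most $\eta(V_{\mathcal U})$, with equality for $\pi_{\mathcal U}$. ∎

### C.4 Proof of Lemma 2

Put $\delta(s)=-\sum_a\pi^\circ(a\mid s)A^{V_{\mathcal U}}(s,a)$. This function is nonnegative and vanishes outside $\mathcal U$. Lemma 1, applied to $\pi^\circ$, gives $g(\mathcal U)=d^\circ(\delta)$.

Let $\pi^i$ follow $\pi_{\mathcal U}$ in $\mathcal U\setminus B_i$ and $\pi^\circ$ elsewhere. By Lemma 1 and Assumption 1,
$$
g(\mathcal U)-g(\mathcal U\setminus B_i)\le v(\pi_{\mathcal U})-v(\pi^i)=d^{\pi^i}(\delta\mathbf 1_{B_i})\le C\,d^\circ(\delta\mathbf 1_{B_i}).
$$
Summing over $i$ completes the proof. ∎

### C.5 Proof of Lemma 3

By changing the sign of $h_i(\cdot\mid x)$ where needed, assume $\sigma_i\ge0$. Both $h_i$ and $\sigma_i$ vanish on idle states.

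**Step 1: Policies that average to the protocol.** Draw $u$ uniformly from $[-1,1]$, independently of $X_1$. We define the actions recursively. Given the joint law of $(u,X_i)$, let $c_i(x)$ be a measurable conditional median of $u$ given $X_i=x$. Put $\epsilon_i=1$ if $u>c_i(X_i)$ and $\epsilon_i=-1$ otherwise. Draw the action from the probability vector
$$
\pi^\circ(\cdot\mid X_i)+\epsilon_ih_i(\cdot\mid X_i).
$$
For each fixed $u$, this is a Markov policy. By Assumption 1, the joint law of $(u,X_i)$ on active states is at most $(C/2)\,du\otimes\mu_i^\circ$.

We claim that the marginal law of $X_i$ is its law under $\pi^\circ$. This holds for $i=1$. If it holds for $i$, then for $\mu_i^\circ$-almost every $x$,
$$
u\text{ has conditional density at most }C/2\text{ given }X_i=x.\tag{3}
$$
This conditional law has no atoms, so $\mathbb E[\epsilon_i\mid X_i]=0$ on active states. The action given $X_i$ therefore has law $\pi^\circ$, which proves the claim for $i+1$.

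**Step 2: Two consequences of (3).** A density bounded by $C/2$ gives mass at most $Ct$ to an interval of radius $t$. On $[-1,1]$, its mean is largest when it is uniform on $[1-2/C,1]$. On active states we thus have
$$
\mathbb E\big[|u-c_i(X_i)|\,\big|\,X_i\big]\ge\int_0^{1/C}(1-Ct)\,dt=\frac1{2C},\qquad \big|\mathbb E[u\mid X_i]\big|\le1-\frac1C .
$$

**Step 3: A potential.** Let $\Phi_i=\mathbb E[uF_i(X_i)]$. Then $\Phi_1=0$ and $\Phi_j\le(1-1/C)\mu_j^\circ(|f|)$. Using the recursion for $F_i$, and then $\mathbb E[\epsilon_i\mid X_i]=0$ on active states, we obtain
$$
\Phi_{i+1}-\Phi_i=\mathbb E[u\epsilon_i\sigma_i(X_i)]=\mathbb E\big[|u-c_i(X_i)|\,\sigma_i(X_i)\big]\ge\frac{\mu_i^\circ(\sigma_i)}{2C}.
$$
Summing over $i<j$ proves the lemma. ∎

### C.6 Proof of Lemma 4

We use induction on $j$. The laws agree at $j=1$. Assume the claim for all $i<j$, take a bounded $f\ge0$ vanishing on idle states, and apply Lemma 3 with $h_i=6C(\pi_i-\pi^\circ)$. Telescoping $\mathbb E_\pi F_i(X_i)$ gives
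$$
|\mu_j^\pi(f)-\mu_j^\circ(f)|=\frac1{6C}\Big|\sum_{i<j}\mu_i^\pi(\sigma_i)\Big|\le\frac1{6C}\cdot\frac32\cdot2(C-1)\,\mu_j^\circ(f)\le\frac12\mu_j^\circ(f).
$$
This is the claim for $j$. ∎

### C.7 Proof of Lemma 5

**Step 1: Assumptions and full control.** In both versions, the protocol preserves the law of $z$ given $J$ at every step. Every site has probability at least $1/C$. No policy affects $J$ or the step number, so both assumptions hold. The protocol has value zero.

The links open in the order $1,\dots,D$ in each cycle. If $J\subseteq\mathcal U$, crossing forward whenever possible earns 1 per cycle from any starting site. This is optimal, because link $D$ opens once per cycle. If $J\cap\mathcal U=\emptyset$, the gain is zero. It remains to treat the case where $J$ meets both $\mathcal U$ and its complement.

**Step 2: Version I.** Some link is never crossed. Lifting the ring to the integers shows that the cumulative undiscounted reward never exceeds 1. Starting from $z$, it can be positive only if links $z+1,\dots,R$ are all controlled. This requires $z\ne0$ and $j_{z+1}\in\mathcal U$, an event of probability at most $|J\cap\mathcal U|/C$.

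The discounted return is an average of the cumulative rewards at the ends of cycles, with weights $(1-\gamma)\gamma^c$. Its expectation is therefore at most $|J\cap\mathcal U|/C$.

**Step 3: Version II, moving the reward to an uncontrolled arc.** Choose a stage in $J\setminus\mathcal U$. Number the links it opens $1,\dots,L$ and their endpoints $0,\dots,L$. These endpoints are distinct because $R\ge2$. Put
$$
q_t=\max\{0,\min(t,L+1-t)\},\qquad W=\sum_{t=1}^Lq_t=\Big\lfloor\frac{(L+1)^2}4\Big\rfloor\ge\frac29(L+1)^2\ge\frac{2C^2}{9R^2}.
$$
Give the $t$-th link of this arc weight $q_t/W$, and give all other links weight zero. The *flux* of a move is the weight of the link crossed, taken with a minus sign for backward moves.

In the original numbering, let $\Psi(z)\in[0,1]$ be the total weight of links $1,\dots,z$. The weights sum to 1, so the reward of every move equals its flux minus its change in $\Psi$. If $z_c$ is the site at the start of cycle $c$, the changes in $\Psi$ contribute
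$$
\sum_{c\ge0}\gamma^c\big(\Psi(z_c)-\Psi(z_{c+1})\big)\le1
$$
to the return.

**Step 4: Version II, bounding the flux.** Flux arises only in the chosen stage, where the protocol is in force. It is zero if that stage starts outside the arc.

From local site $y\ge1$, the process moves backward with probability $\kappa$ and then stays put for the rest of the stage. Otherwise it has successive chances to move forward. The expected flux is
$$
\frac1W\Big(-\kappa q_y+(1-\kappa)\sum_{i\ge1}\kappa^iq_{y+i}\Big)=\frac{1-\kappa}W\sum_{i\ge1}\kappa^i(q_{y+i}-q_y).
$$
From local site 0, it is $W^{-1}\sum_{i\ge1}\kappa^iq_i$. Since $q$ is 1-Lipschitz and $q_0=0$, both expressions are at most
$$
\frac1W\sum_{i\ge1}i\kappa^i\le\frac{4\kappa}W\le\frac{18\kappa R^2}{C^2}.
$$
Summing over cycles and adding Step 3 gives $g_J(\mathcal U)\le\theta\le\theta|J\cap\mathcal U|$.

Finally, a uniform $J$ has $\mathbb P(J\subseteq\mathcal U)=b(R)$ and $\mathbb E|J\cap\mathcal U|=Rp$. This proves (2). ∎

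## Appendix D. Proofs of the Main Theorems

### D.1 Proof of Theorem 1

Let $G_j$ be the average gain over sets of size $j$. For $|\mathcal U|=j$, Lemma 2 with singleton parts gives
$$
\frac1j\sum_{k\in\mathcal U}g(\mathcal U\setminus\{k\})\ge\Big(1-\frac Cj\Big)g(\mathcal U).
$$
Deleting a uniform element from a uniform set of size $j$ leaves a uniform set of size $j-1$. Gains are nonnegative, so $G_{j-1}\ge(1-C/j)_+G_j$. Iterating from $j=K$ down to $j=m+1$ gives $G_m\ge b(C)g([K])$.

For sharpness, use Version I with $R=\min\{C,K\}$, for which $b(R)=b(C)$. Letting $\gamma\to1$ in (2) gives $\rho_*(C,0)\le b(C)$. ∎

### D.2 Proof of Theorem 2

**Step 1: Lower bound.** Partition $[K]$ into $\lceil K/m\rceil\le2/p$ blocks of at most $m$ consecutive stages. For a block $B$ and an entry state $s$, let $f_B(s)$ be the expected sum of $A^\circ$ that $\pi_{[K]}$ collects in one pass through $B$. Use the discount weights of the first cycle in this sum.

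By Assumption 2, the protocol enters $B$ with the same law $\eta_B$ in every cycle. By Assumption 1, the entry law under $\pi_{[K]}$ is at most $C\eta_B$. Lemma 1 therefore gives
$$
g([K])\le\frac C{1-\gamma}\sum_B\eta_B(f_B^+),\qquad f_B^+=\max(f_B,0).
$$

Consider the policy that follows $\pi_{[K]}$ during its first pass through $B$ if the entry state has $f_B>0$, and follows $\pi^\circ$ at all other times. By Lemma 1, it gains $\eta_B(f_B^+)$. Some block thus has gain at least $(xp/2)\,g([K])$. Enlarging it to $m$ stages cannot reduce the gain. The bound $b(C)$ is Theorem 1.

**Step 2: Upper bound.** Take $R=\min\{C,K,\ell(x)\}\ge2$. Then
$$
b(R)\le b(C)+xp.\tag{4}
$$
Indeed, this is immediate if $R=C$. If $R=K$, then $b(R)=0$. If $R=\ell(x)$, then $b(R)\le p^{\ell(x)}\le xp$.

Version I and (2) now bound the share by $b(C)+(R+1)xp\le b(C)+2\ell(x)\,xp$. ∎

### D.3 Proof of Theorem 3

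**Step 1: Comparison with the scores.** Lemma 1 and Assumption 1 give
$$
g(\mathcal U)=d^{\pi_{\mathcal U}}(A^\circ\mathbf 1_{\mathcal U})\le d^{\pi_{\mathcal U}}(\Delta\mathbf 1_{\mathcal U})\le C\,w(\mathcal U).
$$

For the reverse bound, let $\pi$ play a maximizer of $A^\circ(s,\cdot)$ with probability $\alpha=\kappa/(6C)$ at stages in $\mathcal U$, and follow $\pi^\circ$ otherwise. Then $|\pi-\pi^\circ|\le\alpha\le\pi^\circ/(6C)$. By Lemmas 1 and 4,
$$
g(\mathcal U)\ge v(\pi)-v(\pi^\circ)=\alpha\,d^\pi(\Delta\mathbf 1_{\mathcal U})\ge\frac\alpha2\,w(\mathcal U).
$$
This proves (1).

**Step 2: The worst-case share.** The $m$ largest scores sum to at least $p\,w([K])\ge p\,g([K])/C$. With (1) and Theorem 1, this gives the lower bound.

For the upper bound, use Version II with $R=\min\{C,K,\ell(x)\}$, and let $\gamma\to1$ in (2). Inequality (4) holds for this $x$ by the same argument, so
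$$
\rho_*(C,\kappa)\le b(R)+18R^3xp\le b(C)+19\,\ell(x)^3xp .
$$
This is the stated bound. ∎

### D.4 Proof of Theorem 4

**Step 1: Accuracy of the scores.** Put $e(s)=\max_a|\widehat Q(s,a)-Q^\circ(s,a)|$. Then
$$
|\widehat\Delta-\Delta|\le2e,\qquad A^\circ(s,\hat a(s))\ge\Delta(s)-2e(s).
$$
By Assumption 2, $\hat w_k$ has mean $d^\circ(\widehat\Delta\mathbf 1_{\{k\}})$. The sum of $\widehat\Delta$ over one visit lies in $[0,H_kY]$, so its variance is at most $H_k^2Y^2/4$. Hence
$$
\mathbb E\sum_k|\hat w_k-w_k|\le2\varepsilon_Q+\xi .
$$
Compare $\widehat{\mathcal U}$ with a set of size $m$ that maximizes $w$. Their common stages cancel, which gives
$$
w(\widehat{\mathcal U})\ge\max_{|\mathcal U|=m}w(\mathcal U)-\sum_k|\hat w_k-w_k| .
$$

**Step 2: Value of the output.** Lemma 4 applies to $\hat\pi$ for every realization of the data. Together with Lemma 1, it yields
$$
v(\hat\pi)-v(\pi^\circ)\ge\alpha\,d^{\hat\pi}\big((\Delta-2e)\mathbf 1_{\widehat{\mathcal U}}\big)\ge\frac\alpha2\big(w(\widehat{\mathcal U})-6\varepsilon_Q\big).
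$$
By (1) and averaging over sets of size $m$,
$$
\max_{|\mathcal U|=m}w(\mathcal U)\ge\frac{\max\{g_m^*,\ p\,g([K])\}}C.
$$
Taking expectations and using Step 1 completes the proof. ∎

## References

J. Achiam, D. Held, A. Tamar and P. Abbeel. Constrained policy optimization. *ICML*, 2017.

Y. Asahiro, K. Iwama, H. Tamaki and T. Tokuyama. Greedily finding a dense subgraph. *Journal of Algorithms*, 34, 2000.

M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43, 2014.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

J. G. Dai and M. Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9, 1963.

A. Jacq, J. Ferret, O. Pietquin and M. Geist. Lazy-MDPs: Towards interpretable reinforcement learning by learning when to act. *AAMAS*, 2022.

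S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

C. H. Lee, E. Pyne and S. Vadhan. Fourier growth of regular branching programs. *RANDOM*, 2022.

K. Lee, A. Cristello Sarteau and M. R. Kosorok. Provable offline reinforcement learning for structured cyclic MDPs. arXiv:2602.11679, 2026.

Y. Liu, P. Chaudhari and R. Fakoor. Budgeting counterfactual for offline RL. *NeurIPS*, 2023.

P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.

R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.

Z. Peng. Bellman-certified rounding for sparse policy deployment in MDPs. arXiv:2610.00325, 2026.

O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57, 2011.

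Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
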